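# A SELF-ADAPTIVE INERTIAL VISCOSITY PROJECTION ALGORITHM WHOSE WEIGHTS NEED NOT VANISH FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Viscosity algorithms for the split feasibility problem with multiple output sets in Hilbert spaces let the weight of the contraction tend to zero. We show that this is unnecessary when the inertial term also carries the previous output residuals. The resulting primal–dual algorithm uses no operator norm and no line search. For a fixed contraction, any constant weight in $(0,1)$ and unit inertia, its iterates converge in norm to the viscosity point of the least-squares solution set whenever that set is nonempty. Otherwise their norms tend to infinity. Neither consistency nor a Lagrange multiplier is assumed. The same holds for slowly decreasing weights with matching inertia. Given a bound on the contraction constant, one self-tuning rule for the weights yields the proximity gap $o(k^{-2})$ whenever a least-squares solution exists, the error $O(k^{-1})$ when a multiplier exists, and linear convergence on consistent polyhedral problems.

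**Key words:** *inertial viscosity algorithm, non-vanishing weights, strong convergence, primal–dual method, split feasibility problem with multiple output sets*

**Mathematics Subject Classification:** *47J25, 65K15, 90C25*

## 1 Introduction

Consider real Hilbert spaces $H,H_1,\dots,H_N$, nonempty closed convex sets $C\subset H$ and $Q_i\subset H_i$, and bounded linear operators $A_i:H\to H_i$. The *split feasibility problem with multiple output sets* (SFPwMOS) [20] asks for a point of

$$\Gamma:=C\cap\bigcap_{i=1}^N A_i^{-1}(Q_i).\tag{1.1}$$

The case $N=1$ is the split feasibility problem of Censor and Elfving [9]. Byrne's CQ algorithm [7] treats it by gradient projection applied to the proximity function, which for (1.1) is

$$g(x):=\tfrac12\sum_{i=1}^N\|(I-P_{Q_i})A_ix\|^2 .$$

López et al. [15] avoided operator norms by using the step size $\tau_k=\rho_kg(z^k)/\|\nabla g(z^k)\|^2$, $\rho_k\in(0,4)$, at the current point $z^k$.

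To obtain strong convergence, Reich et al. [20] used the viscosity method [18]. Dang, Hou and Liu [12] added inertia, the above step size, and nearly contractive mappings $h_k$ approximating a contraction $h$:

$$\begin{cases}z^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=(1-\lambda_k)z^k+\lambda_k\big(t_kh_k(z^k)+(1-t_k)P_C(z^k-\tau_k\nabla g(z^k))\big).\end{cases}\tag{1.2}$$

Their main result [12, Theorem 3.7] gives strong convergence to $x^*=P_\Gamma h(x^*)$. Its principal hypotheses, in the form used in its proof, are:

- (A1) $\Gamma\ne\emptyset$;
- (A2) $t_k\to0$ and $\sum t_k=\infty$;
- (A3) $\theta_k\|x^k-x^{k-1}\|=o(t_k)$.

Rules such as (A3) have since been removed from related methods [25]. Condition (A2) goes back to Halpern [13]. Vanishing weights are also present in outer approximation methods [8] and accelerated Tikhonov methods [1]. They are costly: the errors of (1.2) are not summable unless $h(x^*)=x^*$ or $\sum\lambda_kt_k<\infty$ (Example 5.1).

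Two other lines of work avoid vanishing weights under additional assumptions. If $h$ is constant, Dykstra's algorithm [5] applies, and Wang and Pong [23] analyzed its extension to (1.1) under a relative interior condition. Primal–dual methods [4, 10, 11, 22] allow general monotone operators, but their convergence theorems assume a Kuhn–Tucker point. Such a point can fail to exist even for a disc and a half-plane (Example 5.2). Malitsky [16] dispensed with multipliers and consistency for finite-dimensional minimization under linear equations. We know of no result giving norm convergence with a constant weight for arbitrary closed convex sets and an arbitrary contraction.

This paper proves such a result for a modification of (1.2) that stores one extra vector per output. Some modification is unavoidable, by Example 5.1. Our contributions are the following.

(i) For a fixed contraction, we remove (A1), (A3) and the requirement $t_k\to0$. The weights may be constant or slowly decreasing, and they determine the inertia. We bound the error of the last iterate without any constraint qualification (Theorem 3.7).

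(ii) On consistent polyhedral problems, constant weights give linear convergence (Theorem 4.2). Given a bound on the contraction constant, a self-tuning rule achieves both this and the accelerated sublinear rates (Theorem 4.3).

(iii) Under (A2), nearly contractive mappings are allowed, as in [12], provided a least-squares solution exists. Every inertial sequence bounded away from $1$ is then admissible, without (A1) or (A3) (Theorem 4.4).

The recursion in (i) is not itself new. After a change of variables it is a Chambolle–Pock iteration [10] with a forward term, as in [4, 11, 22]. The new part is its analysis when no Kuhn–Tucker point exists and $I-h$ is not a gradient. The step-size test is in the spirit of [17, 21], and the self-tuning rule is in the spirit of restart schemes [2]. Our Lyapunov function is modelled on Brézis's smoothing estimate for subgradient flows [6].

Section 2 collects the tools. Section 3 contains the algorithm and the main theorem, Section 4 the derived results, and Section 5 two examples.

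## 2 Preliminaries

Put $A=(A_1,\dots,A_N)$, $Q=Q_1\times\dots\times Q_N$ and

$$g^*=\inf_Cg,\qquad S=\{x\in C:g(x)=g^*\}.$$

Thus $S=\Gamma$ whenever $\Gamma\neq\emptyset$. The mapping $h:C\to H$ is $\zeta$-Lipschitz with $\zeta\in[0,1)$, and $\mu:=1-\zeta$. Normal cones are denoted by $N_C$ and $N_Q$; see [3] for standard facts. The letter $M$ denotes positive constants independent of the iteration index.

**Lemma 2.1.** *Let $v$ be the element of least norm in the closure of $A(C)-Q$. Then $g^*=\frac12\|v\|^2$ and $S=\{x\in C:Ax-v\in Q\}$. If $x^*\in S$ and $q^*=Ax^*-v$, then*

$$\langle v,A(x-x^*)\rangle\ge0,\qquad\langle v,q^*-q\rangle\ge0\qquad(x\in C,\ q\in Q).\tag{2.1}$$

*Proof.* The first two claims follow from the definition and uniqueness of $v$. Moreover, $\langle v,Ax-q-v\rangle\ge0$ on $C\times Q$. Take $q=q^*$, and then $x=x^*$. □

**Definition 2.2.** Suppose $S\ne\emptyset$. The *viscosity point* is the unique solution of $x^*=P_Sh(x^*)$. Put $q^*=Ax^*-v$, $u=h(x^*)-x^*$ and, for $\lambda>0$,

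$$\omega(\lambda)=\sup_{x\in C,\,q\in Q}\big\{\langle u,x-x^*\rangle-\|x-x^*\|^2-\lambda\|Ax-q-v\|^2\big\}.$$

A *multiplier* is a vector $y\in N_Q(q^*)$ with $u-A^*y\in N_C(x^*)$.

**Lemma 2.3.** *Suppose $S\neq\emptyset$.*

*(i) For $c\in(0,1]$, $x\in C$ and $q\in Q$,*

$$\langle u,x-x^*\rangle\le\omega(\lambda)/c+c\|x-x^*\|^2+c\lambda\|Ax-q-v\|^2.\tag{2.2}$$

*(ii) $\omega(\lambda)$ decreases to $0$ as $\lambda\to\infty$, and $\lambda\omega(\lambda)$ is nondecreasing.*

*(iii) If $y$ is a multiplier, then $\langle u,x-x^*\rangle\le\langle y,Ax-q-v\rangle$ on $C\times Q$. Hence $\omega(\lambda)\le\|y\|^2/(4\lambda)$.*

*(iv) Suppose $\operatorname{dist}(x,S)\le M\operatorname{dist}(Ax-v,Q)^\gamma$, with $\gamma\in(0,1]$, for $x\in C$ with $\|x-x^*\|\le\|u\|$. Then $\omega(\lambda)=O(\lambda^{-\gamma/(2-\gamma)})$.*

*Proof.* (i) Insert the pair $(x^*,q^*)+c(x-x^*,q-q^*)$ in the supremum and divide by $c$.

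(ii) Clearly $\omega$ is finite, nonnegative and nonincreasing. By (i), $\omega(c\lambda)\le\omega(\lambda)/c$. Suppose that pairs $(x_n,q_n)$ give values at least $\varepsilon>0$ for $\lambda=n$. Then $\{x_n\}$ is bounded and $Ax_n-q_n-v\to0$. A weak cluster point $\bar x$ lies in $S$ and satisfies $\langle u,\bar x-x^*\rangle\ge\varepsilon$. This contradicts $u\in N_S(x^*)$.

(iii) Add the two normal cone inequalities.

(iv) Only points with $\|x-x^*\|\le\|u\|$ give positive values, and $\langle u,x-x^*\rangle\le\|u\|\operatorname{dist}(x,S)$. Now maximize $M\|u\|\rho^\gamma-\lambda\rho^2$ over $\rho\ge0$. □

**Lemma 2.4** ([14]). *Let $K$ be a finitely generated convex cone in a Hilbert space, let $T$ be linear, and let $u\in T(K)$. Then $\operatorname{dist}(\xi,K\cap T^{-1}u)\le M\|T\xi-u\|$ for all $\xi\in K$.*

**Lemma 2.5** ([24]). *If $\phi_k\ge0$, $\alpha_k\in(0,1)$, $\sum\alpha_k=\infty$ and $\phi_{k+1}\le(1-\alpha_k)\phi_k+o(\alpha_k)$, then $\phi_k\to0$.*

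## 3 Inertial Viscosity Projection Algorithm with Residual Memory and Its Convergence

**Algorithm 3.1.** Choose $x^0,x^1\in C$, $r^0=0$, $\tau_1>0$, $t_k\in(0,1)$, $\theta_k\in[0,1]$ and $h_k:C\to H$. For $k\ge1$ compute

$$\begin{cases}z^k=x^k+\theta_k(x^k-x^{k-1}),\\ q_i^k=P_{Q_i}(A_iz^k+\theta_kr_i^{k-1}),\qquad r_i^k=A_iz^k+\theta_kr_i^{k-1}-q_i^k\qquad(1\le i\le N),\\ x^{k+1}=P_C\Big(t_kh_k(x^k)+(1-t_k)\big(x^k-\tau_k\sum_{i}A_i^*r_i^k\big)\Big).\end{cases}\tag{3.1}$$

Set $\tau_{k+1}=\tau_k$ if $2\tau_k\|Ad\|^2\le\|d\|^2$ for both $d=x^{k+1}-x^k$ and $d=x^{k+1}-z^k$. Otherwise set $\tau_{k+1}=\tau_k/2$.

No step is repeated. As in (1.2), an iteration needs one evaluation of each of $A_i$, $A_i^*$, $P_{Q_i}$, $P_C$ and $h_k$.

The test cannot fail once $2\tau_k\|A\|^2\le1$. Hence, for large $k$, $\tau_k$ equals a constant $\tau$ and the test holds. In the proofs we multiply $A,Q,q^k,r^k$ by $\sqrt\tau$ and so assume $\tau=1$. By Lemma 2.3(ii), this changes $g$ and $\omega$ by at most constant factors. *All relations below are asserted for sufficiently large $k$.*

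Write

$$s_k=\frac1{t_k}-1,\qquad d^k=x^k-x^{k-1},\qquad e^k=Ax^k-q^k,\qquad y^k=s_kr^k .$$

Let $\mathcal B(d,d')=\langle d,d'\rangle-\langle Ad,Ad'\rangle$ and $\mathcal B(d)=\mathcal B(d,d)$. Since $x^{k+1}-z^k=d^{k+1}-\theta_kd^k$, the test gives

$$\mathcal B(d^k)\ge\tfrac12\|d^k\|^2,\qquad2\theta_k\mathcal B(d^k,d^{k+1})\le\mathcal B(d^k)+\mathcal B(d^{k+1}).\tag{3.2}$$

From (3.1),

$$\begin{gathered}r^k=e^k+\theta_k(r^{k-1}+Ad^k),\qquad y^k\in N_Q(q^k),\\ \nu^{k+1}:=h_k(x^k)-x^{k+1}-s_kd^{k+1}-A^*y^k\in N_C(x^{k+1}).\end{gathered}\tag{3.3}$$

We use a reference pair $(\hat x,\hat q)\in C\times Q$, which is $(x^*,q^*)$ whenever $S\ne\emptyset$. We translate the spaces so that $\hat x=0$, and put

$$\hat e=A\hat x-\hat q,\qquad p^k=Ax^{k+1}-q^k-\hat e,\qquad f_k=\langle\hat e,p^k\rangle .$$

By (3.3),

$$\begin{aligned}0\le G_k&:=\langle y^k,q^k-\hat q\rangle+\langle\nu^{k+1},x^{k+1}\rangle\\&=\langle h_k(x^k)-x^{k+1}-s_kd^{k+1},x^{k+1}\rangle-\langle y^k,p^k\rangle.\end{aligned}\tag{3.4}$$

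If $S\ne\emptyset$, then $\hat e=v$, and (2.1) gives

$$f_k\ge0,\qquad\langle v,e^k-v\rangle\le f_{k-1}+f_k.\tag{3.5}$$

**Lemma 3.2.** *Suppose $S\ne\emptyset$. Let $m_0=0$, $m_k=1+\theta_km_{k-1}$ and $w^k=r^{k-1}+Ad^k-m_{k-1}v$. Then $w^{k+1}=\theta_kw^k+p^k$ and*

$$\begin{aligned}&\|x^{k+1}\|^2+\|w^{k+1}\|^2+\mathcal B(d^{k+1})+\|e^k-v\|^2+2m_kf_k+\tfrac2{s_k}G_k\\&\qquad=\|x^k\|^2+\theta_k^2\|w^k\|^2+\tfrac2{s_k}\langle h_k(x^k)-x^{k+1},x^{k+1}\rangle.\end{aligned}\tag{3.6}$$

*Proof.* Let $\tilde r=r^k-m_kv$. We have

$$\tilde r=\theta_kw^k+(e^k-v),\qquad w^{k+1}=\tilde r+Ad^{k+1},\qquad p^k=(e^k-v)+Ad^{k+1}.$$

These give the first claim and

$$2\langle\tilde r,p^k\rangle=\|w^{k+1}\|^2-\theta_k^2\|w^k\|^2+\|e^k-v\|^2-\|Ad^{k+1}\|^2 .$$

Substitute this in (3.4), together with $\langle y^k,p^k\rangle=s_k(\langle\tilde r,p^k\rangle+m_kf_k)$ and $2\langle d^{k+1},x^{k+1}\rangle=\|x^{k+1}\|^2-\|x^k\|^2+\|d^{k+1}\|^2$. □

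For the rest of this section we impose the following condition, with $s_0:=s_1$.

**(W)** $h_k=h$, the weights $t_k$ are nonincreasing, $\theta_k=s_{k-1}/s_k$, and

$$\limsup_{k\to\infty}\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)\le\frac{1-\zeta}{20}.$$

Every constant weight satisfies (W), with $\theta_k=1$. The weights may also be chosen during the run. Put $\Lambda_k=s_1+\dots+s_k$.

**Remark 3.3.** Either $s_k$ converges, or it tends to infinity with bounded increments. Also $s_k^2-s_{k-1}^2\le2(s_k-s_{k-1})s_k$. It follows that

$$\frac{s_k}{s_{k-1}}\to1,\qquad\limsup_{k\to\infty}\frac{s_k^2}{\Lambda_k}\le\frac\mu{10},\qquad\frac{s_k}{\Lambda_k}\to0,\qquad\frac{\Lambda_k}{\Lambda_{k-1}}\to1,\tag{3.7}$$

and that $(s_{k+1}-s_k)(s_{k+1}+s_k+\zeta)\le\mu s_k$. Moreover, $s_km_k=\Lambda_k$, and (3.3) gives

$$y^k-y^{k-1}=s_k(e^k+\theta_kAd^k).\tag{3.8}$$

The next lemma controls $E_k:=G_k+\frac12\|x^{k+1}\|^2$ on average.

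**Lemma 3.4.** *Suppose $S\ne\emptyset$. Let $b^k=s_{k-1}w^k$ and $B_k=(s_k^2+\zeta s_k)\|x^k\|^2$. Then $b^{k+1}=b^k+s_kp^k$ and*

$$\begin{aligned}&B_{k+1}+\|b^{k+1}\|^2+\mu s_k\|x^{k+1}\|^2+2s_k(G_k+\Lambda_kf_k)+s_k^2\big(\tfrac12\|d^{k+1}\|^2+\|e^k-v\|^2\big)\\&\qquad\le B_k+\|b^k\|^2+2s_k\langle u,x^{k+1}\rangle.\end{aligned}\tag{3.9}$$

*Consequently, with $U_k=s_k(E_k+\Lambda_kf_k)$,*

$$\|b^{n+1}\|^2+\sum_{k\le n}U_k\le M\big(1+\Lambda_n\omega(\Lambda_n)\big).\tag{3.10}$$

*Proof.* The recursion for $b^k$ follows from that for $w^k$. Since $h(0)=u$,

$$2\langle h(x^k)-x^{k+1},x^{k+1}\rangle\le2\langle u,x^{k+1}\rangle+\zeta\|x^k\|^2-(2-\zeta)\|x^{k+1}\|^2 .$$

Multiply (3.6) by $s_k^2$ and use (3.2) and Remark 3.3. This gives (3.9).

Fix a large $k_0$ and let $\Lambda'=\sum_{k=k_0}^ns_k$. Let $\bar x\in C$ and $\bar q\in Q$ be the averages of $x^{k+1}$ and $q^k$ over this range, with weights $s_k/\Lambda'$. Then $\Lambda'(A\bar x-\bar q-v)=b^{n+1}-b^{k_0}$. Apply (2.2) with $c=\mu/8$ and $\lambda=\Lambda'$, and use the convexity of $\|\cdot\|^2$:

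$$2\sum_{k=k_0}^ns_k\langle u,x^{k+1}\rangle\le\frac{16}\mu\Lambda'\omega(\Lambda')+\frac\mu4\sum_{k=k_0}^ns_k\|x^{k+1}\|^2+\frac12\|b^{n+1}\|^2+M.$$

Sum (3.9) and absorb the two middle terms on the left. Since $\Lambda'\omega(\Lambda')\le\Lambda_n\omega(\Lambda_n)$, we obtain (3.10). □

Two further inequalities let us pass from averages to the last iterate. Neither requires $S\ne\emptyset$.

**Lemma 3.5.** *The quantity $W_k=\|e^k\|^2-\|v\|^2+\mathcal B(d^k)+\frac\zeta{s_k}\|d^k\|^2$ satisfies*

$$W_k\ge2\big(g(x^k)-g^*\big)+\tfrac12\|d^k\|^2,\qquad W_{k+1}+\frac{2\mu}{s_k}\|d^{k+1}\|^2\le W_k.\tag{3.11}$$

*Proof.* The first inequality follows from $q^k\in Q$ and (3.2). Write $d=d^{k+1}$, $\Delta=e^{k+1}-e^k$ and $\eta=h(x^k)-h(x^{k-1})$. Then $q^{k+1}-q^k=Ad-\Delta$. By (3.3), (3.8) and the monotonicity of $N_Q$ and $N_C$,

$$0\le\langle e^{k+1}+\theta_{k+1}Ad,\ Ad-\Delta\rangle,$$

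$$0\le\tfrac1{s_k}\langle\eta-d,d\rangle-\|d\|^2+\theta_k\mathcal B(d^k,d)-\langle e^k,Ad\rangle .$$

Adding these inequalities gives

$$\langle e^{k+1},\Delta\rangle+\mathcal B(d)-\theta_k\mathcal B(d^k,d)\le\tfrac1{s_k}\langle\eta-d,d\rangle+(1-\theta_{k+1})\big(\langle Ad,\Delta\rangle-\|Ad\|^2\big).$$

The last term is at most $\frac14\|\Delta\|^2$. Furthermore,

$$2\langle e^{k+1},\Delta\rangle=\|e^{k+1}\|^2-\|e^k\|^2+\|\Delta\|^2,\qquad2\langle\eta-d,d\rangle\le\zeta\|d^k\|^2-(2-\zeta)\|d\|^2 .$$

The claim now follows from (3.2) and $s_{k+1}\ge s_k$. □

**Lemma 3.6.** *For any reference pair, $F_k=E_k+s_k\langle d^{k+1},x^{k+1}\rangle$ satisfies*

$$F_k+s_k\big(\tfrac12\|e^k-\hat e\|^2+f_k\big)\le F_{k-1}+s_k\big(\|d^k\|^2+\|d^{k+1}\|^2\big)+\|d^k\|\,\|x^{k+1}\|.\tag{3.12}$$

*Proof.* We have $\langle y^{k-1},q^k-q^{k-1}\rangle\le0$ and $\langle\nu^k,d^{k+1}\rangle\le0$. With the convexity of $\frac12\|\cdot\|^2$, these give

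$$E_k-E_{k-1}\le\langle y^k-y^{k-1},q^k-\hat q\rangle+\langle\nu^{k+1}-\nu^k+d^{k+1},x^{k+1}\rangle .$$

Substituting (3.3) and (3.8), we get

$$F_k-F_{k-1}\le-s_k\big[\langle e^k+\theta_kAd^k,p^k\rangle-\theta_k\langle d^k,d^{k+1}\rangle\big]+\langle h(x^k)-h(x^{k-1}),x^{k+1}\rangle .$$

The last term is at most $\|d^k\|\|x^{k+1}\|$. Put $\bar e=e^k-\hat e$, so that $p^k=\bar e+Ad^{k+1}$. The bracket equals

$$f_k+\|\bar e\|^2+\langle\bar e,Ad^{k+1}+\theta_kAd^k\rangle-\theta_k\mathcal B(d^k,d^{k+1}).$$

The inner product here is at least $-\frac12\|\bar e\|^2-\|Ad^k\|^2-\|Ad^{k+1}\|^2$. Finally, use (3.2) and $\|Ad^j\|^2+\frac12\mathcal B(d^j)\le\|d^j\|^2$ for $j=k,k+1$. □

We can now prove the main theorem.

**Theorem 3.7.** *Let $C,Q_i$ be nonempty closed convex sets, let $A_i$ be bounded linear operators, and let $h:C\to H$ be a contraction. Let $\{x^k\}$ be generated by Algorithm 3.1 under (W). In particular, one may take $t_k\equiv t\in(0,1)$ and $\theta_k\equiv1$.*

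*(i) If $S\ne\emptyset$, then $x^k$ converges strongly to $x^*=P_Sh(x^*)$, and*

$$\|x^{k+1}-x^*\|^2+\Lambda_k\big(g(x^{k+1})-g^*\big)\le M\Big(\omega(\Lambda_k)+\frac1{\Lambda_k}\Big)\to0.\tag{3.13}$$

*The constant $M$ depends on the data, the parameters and the starting points.*

*(ii) If $S=\emptyset$, then $g(x^k)\to g^*$ and $\|x^k\|\to\infty$.*

*Proof.* (i) Set

$$V_k=\Lambda_k^2W_{k+1}+4\Lambda_kF_k,\qquad X_{k+1}=\Lambda_k^2\|d^{k+1}\|^2/s_k .$$

We have

$$V_k-V_{k-1}\le\Lambda_k^2(W_{k+1}-W_k)+2\Lambda_ks_kW_k+4\Lambda_k(F_k-F_{k-1})+4s_kF_{k-1}.$$

By (3.5),

$$W_k\le\|e^k-v\|^2+2(f_{k-1}+f_k)+(1+1/s_k)\|d^k\|^2 .$$

Insert this bound, (3.11) and (3.12). The terms containing $\|e^k-v\|^2$ cancel, leaving

$$\begin{aligned}V_k-V_{k-1}\le{}&-2\mu X_{k+1}+\Lambda_ks_k\big(6\|d^k\|^2+4\|d^{k+1}\|^2\big)+2\Lambda_k\|d^k\|^2\\&+4\Lambda_ks_k(f_{k-1}+f_k)+4s_kE_{k-1}\\&+4\Lambda_k\|d^k\|\|x^{k+1}\|+4s_ks_{k-1}\|d^k\|\|x^k\|.\end{aligned}$$

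By (3.7),

$$\Lambda_ks_k\|d^{k+1}\|^2\le\tfrac\mu9X_{k+1},\qquad\Lambda_ks_k\|d^k\|^2\le\tfrac\mu9X_k,\qquad2\Lambda_k\|d^k\|^2\le\tfrac\mu6X_k .$$

The second line of the estimate is at most $M(U_{k-1}+U_k)$. Since $s_j\|x^{j+1}\|^2\le2U_j$, the third line is at most

$$M\sqrt{X_k(U_{k-1}+U_k)}\le\tfrac\mu6X_k+M'(U_{k-1}+U_k).$$

Therefore

$$V_k+\mu X_{k+1}\le V_{k-1}+\mu X_k+M(U_{k-1}+U_k).$$

Summation and (3.10) give $V_k\le M(1+\Lambda_k\omega(\Lambda_k))$.

On the other hand, $4F_k\ge\|x^{k+1}\|^2-4s_k^2\|d^{k+1}\|^2$. Since $s_k^2\le\Lambda_k/9$ and $\|d^{k+1}\|^2\le2W_{k+1}$,

$$V_k\ge\Lambda_k\|x^{k+1}\|^2+\tfrac19\Lambda_k^2W_{k+1}.$$

Divide by $\Lambda_k$ and use (3.11). This proves the bound in (3.13), which tends to zero by Lemma 2.3(ii).

(ii) By (3.11), $W_k$ decreases to some $\ell\ge0$, the sequence $\{d^k\}$ is bounded, and $\sum\|d^{k+1}\|^2/s_k<\infty$. Apply the Cauchy–Schwarz inequality and $s_k^2=O(\Lambda_k)$ to the tails of this series. We get

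$$L_n:=\sum_{k\le n}\|d^{k+1}\|=o(\sqrt{\Lambda_n}),\qquad\sum_{k\le n}s_k\big(\|d^k\|^2+\|d^{k+1}\|^2\big)=o(\Lambda_n).$$

Suppose $\ell>0$, and choose a reference pair with $\|\hat e\|^2\le\|v\|^2+\ell/2$. Then

$$\tfrac12\|e^k-\hat e\|^2+f_k=\tfrac12\big(\|e^k\|^2-\|\hat e\|^2\big)+\langle\hat e,Ad^{k+1}\rangle\ge\tfrac\ell4-M\|d^k\|^2-M\|d^{k+1}\|.$$

For $k\le n$ we have $\|x^{k+1}\|\le M+L_n$ and $s_k=O(\sqrt{\Lambda_n})$. Summing (3.12) therefore yields $F_n+\frac\ell4\Lambda_n\le o(\Lambda_n)$. However,

$$F_n\ge-s_n\|d^{n+1}\|\|x^{n+1}\|\ge-o(\Lambda_n),$$

a contradiction. Hence $\ell=0$ and $g(x^k)\to g^*$. A bounded subsequence of $\{x^k\}$ would have a weak cluster point in $S$, so $\|x^k\|\to\infty$. □

## 4 Derived Results

Combining (3.13) with Lemma 2.3 gives explicit rates.

**Corollary 4.1.** *Let $S\ne\emptyset$ and $h_k=h$.*

*(i) If $t_k\equiv t$ and $\theta_k\equiv1$, then $g(x^k)-g^*=o(k^{-1})$. If a multiplier exists, then $\|x^k-x^*\|=O(k^{-1/2})$ and $g(x^k)-g^*=O(k^{-2})$.*

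*(ii) If $t_k=c/(k+c)$ with $c\ge20/\mu$, and $\theta_k=1-1/k$ for $k\ge2$, then $g(x^k)-g^*=o(k^{-2})$. If a multiplier exists, then $\|x^k-x^*\|=O(k^{-1})$ and $g(x^k)-g^*=O(k^{-4})$.*

The order $k^{-1}$ in (ii) was known for accelerated primal–dual methods when a Kuhn–Tucker point exists [4, 10]. It is also the order of the worst-case lower bound in [19] for strongly convex problems with linear constraints.

A set is called *polyhedral* if it is the intersection of finitely many closed half-spaces.

**Theorem 4.2.** *Assume (W), let $C,Q_1,\dots,Q_N$ be polyhedral, and let $\Gamma\ne\emptyset$.*

*(i) If $\inf t_k>0$, then $\|x^k-x^*\|=O(\varrho^k)$ for some $\varrho\in(0,1)$.*

*(ii) If $t_k\to0$, then $\|e^k\|^2+\|d^k\|^2=O\big(\exp(-\frac\mu3\sum_{l\le k}1/s_l)\big)$.*

*Proof.* Here $v=0$. By Farkas's lemma, the set $Y$ of multipliers is nonempty. For $y\in Y$, Lemma 2.3(iii) gives $s_k\langle u,x^{k+1}\rangle\le\langle y,b^{k+1}-b^k\rangle$. Hence (3.9) shows that $\Phi_k=B_k+\operatorname{dist}(b^k,Y)^2$ satisfies

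$$\mu s_k\|x^{k+1}\|^2+s_k^2\big(\tfrac12\|d^{k+1}\|^2+\|e^k\|^2\big)\le\Phi_k-\Phi_{k+1}.\tag{4.1}$$

The proof of Theorem 3.7 gives $x^k\to x^*$ and $W_k\to0$, so $q^k\to q^*$. By polyhedrality, $y^k\in N_Q(q^*)$ and $\nu^{k+1}\in N_C(x^*)$ for large $k$. By (3.3),

$$\|\nu^{k+1}+A^*y^k-u\|\le2\|x^{k+1}\|+(1+s_k)\|d^{k+1}\|.$$

Apply Lemma 2.4 to the cone $N_Q(q^*)\times N_C(x^*)$ and the operator $(y,\nu)\mapsto A^*y+\nu$. Since $b^{k+1}=y^k+s_kAd^{k+1}$ and $s_k\ge s_1$, we obtain

$$\Phi_{k+1}\le(s_{k+1}^2+\zeta s_{k+1}+M)\|x^{k+1}\|^2+Ms_k^2\|d^{k+1}\|^2.\tag{4.2}$$

If $\{s_k\}$ is bounded, (4.1) and (4.2) give $\Phi_{k+1}\le M(\Phi_k-\Phi_{k+1})$. This proves (i).

If $s_k\to\infty$, they give $\Phi_{k+1}\le\frac{2s_k}\mu(\Phi_k-\Phi_{k+1})$. Hence $\Phi_{k+1}\le\exp(-\frac{\mu}{3s_k})\Phi_k$ for large $k$. Together with (4.1), this proves (ii). □

Decreasing weights give the better general rate, whereas constant weights give linear convergence on polyhedra. The next rule obtains both without knowing the type of problem.

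**Theorem 4.3.** *Let $0<\delta\le\mu/20$ and $s_0=s_1>0$. Run Algorithm 3.1 with $h_k=h$, $t_k=1/(1+s_k)$, $\theta_k=s_{k-1}/s_k$ and*

$$s_{k+1}=\begin{cases}s_k,&\text{if }\|Ax^k-q^k\|^2+\|x^k-x^{k-1}\|^2\le k^{-4}\exp(-\delta k/s_k),\\ s_k+\delta,&\text{otherwise.}\end{cases}\tag{4.3}$$

*Then Theorem 3.7 applies. Whenever $S\ne\emptyset$,*

$$\|x^{k+1}-x^*\|^2+k^2\big(g(x^{k+1})-g^*\big)\le M\big(\omega(k^2)+k^{-2}\big),\tag{4.4}$$

*so the rates of Corollary 4.1(ii) hold. If the sets are polyhedral and $\Gamma\neq\emptyset$, then $t_k$ is eventually constant and $\|x^k-x^*\|=O(\varrho^k)$ for some $\varrho\in(0,1)$.*

*Proof.* Condition (W) clearly holds. We prove (4.4) in two cases.

**Case 1.** The test in (4.3) fails at every index in $[k/2,k]$. Then $\Lambda_k\ge k^2/M$, and (4.4) follows from (3.13) and Lemma 2.3(ii).

**Case 2.** The test holds at some $j\in[k/2,k]$. Since $\|e^j\|\ge\|v\|$, this can happen for arbitrarily large $k$ only if $v=0$. By (3.11),

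$$W_{k+1}\le W_k\le W_j\le Mk^{-4}.$$

Thus $g(x^{k+1})=O(k^{-4})$ and $\|d^{k+1}\|+\|p^k\|=O(k^{-2})$. From (3.4),

$$\mu\|x^{k+1}\|^2\le\langle u,x^{k+1}\rangle+(1+s_k)\|d^{k+1}\|\|x^{k+1}\|+\|y^k\|\|p^k\|.\tag{4.5}$$

We have $s_k=O(k)$, $\Lambda_k=O(k^2)$ and $y^k=b^{k+1}-s_kAd^{k+1}$. Hence (3.10) and Lemma 2.3(ii) give $\|y^k\|\le M(1+k^2\omega(k^2))$. Moreover, by (2.2),

$$\langle u,x^{k+1}\rangle\le\tfrac2\mu\omega(k^2)+\tfrac\mu2\|x^{k+1}\|^2+\tfrac\mu2k^2\|p^k\|^2 .$$

Inserting these bounds in (4.5) and using Young's inequality proves (4.4).

Now let the problem be polyhedral and consistent, and suppose $s_k\to\infty$. Since $s_l$ is nondecreasing and $s_l\le s_1+\delta l$,

$$\sum_{l\le k}\frac1{s_l}\ge\max\Big\{\frac k{s_k},\ \frac{\log k}\delta-M\Big\}.$$

As $\mu/3\ge6\delta$, Theorem 4.2(ii) gives $\|e^k\|^2+\|d^k\|^2=O(k^{-5}\exp(-\delta k/s_k))$. The test then holds for all large $k$, which contradicts $s_k\to\infty$. So $s_k$ is eventually constant, and Theorem 4.2(i) applies. □

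Finally, we treat the weights and the nearly contractive mappings of [12]. Condition (W) is not assumed.

**Theorem 4.4.** *Let $S\ne\emptyset$ and $x^*=P_Sh(x^*)$. Suppose that*

$$\|h_k(x)-h_k(x')\|\le\zeta_k\|x-x'\|+a_k\qquad(x,x'\in C),$$

*where $\zeta_k\to\zeta$, $a_k\to0$ and $h_k(x^*)\to h(x^*)$. Assume (A2), and let $0\le\theta_k\le1-ct_k$ for some $c>0$ and all large $k$. Then Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Let $\kappa_k=1/s_k$, so that $\kappa_k/t_k\to1$. Young's inequality gives

$$2\kappa_k\langle h_k(x^k)-x^{k+1},x^{k+1}\rangle\le2\kappa_k\langle h_k(x^k)-x^k,x^k\rangle+\tfrac12\|d^{k+1}\|^2+2\kappa_k^2\|h_k(x^k)-2x^k\|^2 .$$

Since $\|h_k(x^k)-u\|\le\zeta_k\|x^k\|+o(1)$, the right-hand side is at most

$$2\kappa_k\langle u,x^k\rangle-2\mu\kappa_k\|x^k\|^2+\tfrac12\|d^{k+1}\|^2+o(\kappa_k)(1+\|x^k\|^2).$$

By (2.2),

$$\langle u,x^k\rangle\le\tfrac4\mu\omega(s_k)+\tfrac\mu4\|x^k\|^2+\tfrac\mu4s_k\|e^k-v\|^2,$$

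and $\omega(s_k)\to0$. Substitution in (3.6) yields

$$\|x^{k+1}\|^2+\|w^{k+1}\|^2\le(1-\mu\kappa_k)\|x^k\|^2+(1-ct_k)\|w^k\|^2+o(t_k).$$

Lemma 2.5 completes the proof. □

## 5 Examples

The first example shows that (1.2) itself admits neither constant weights nor linear convergence.

**Example 5.1.** Take any consistent problem with $h(x^*)\ne x^*$, and run (1.2) with $h_k$ as in Theorem 4.4 and $\theta_k\in[0,1]$. The self-adaptive projection step does not increase the distance to $x^*$ [12, Lemma 3.2]. Therefore

$$\lambda_kt_k\|h_k(z^k)-x^*\|\le\|x^{k+1}-x^*\|+\|z^k-x^*\|.$$

If $x^k\to x^*$, the norm on the left tends to $\|u\|>0$. This forces $\lambda_kt_k\to0$. It also forces $\sum\|x^k-x^*\|=\infty$ whenever $\sum\lambda_kt_k=\infty$. In contrast, the errors in Theorem 4.2(i) decay geometrically.

The second example lies outside the theorems that assume a Kuhn–Tucker point.

**Example 5.2.** Let $C$ be the closed unit disc in $\mathbb R^2$, and let $N=1$, $A=I$ and $Q=\{x:x_2\ge\beta\}$ with $\beta\ge1$. Then $S=\{x^*\}$ with $x^*=(0,1)$, and the problem is inconsistent if $\beta>1$. Let

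$$h(x)=(1,1)+\tfrac12R(x-x^*),$$

where $R$ is the rotation through $\pi/2$. The operator $I-h$ is not a gradient. No multiplier exists, because $u=(1,0)$ while both normal cones are vertical.

On $C$ we have $\|x-x^*\|^2\le2(1-x_2)=2\operatorname{dist}(x-v,Q)$. Hence $\omega(\lambda)=O(\lambda^{-1/3})$ by Lemma 2.3(iv). Every constant weight thus gives $\|x^k-x^*\|=O(k^{-1/6})$, and the rule (4.3) gives $O(k^{-1/3})$.

## 6 Conclusions

With one stored residual per output, viscosity selection for the SFPwMOS needs neither vanishing weights, nor consistency, nor a rule tying the inertia to the length of the last step. Norm convergence holds exactly when a least-squares solution exists. Given a bound on the contraction constant, one rule for the weights is accelerated on all such problems and linearly convergent on consistent polyhedral ones.

The results concern Algorithm 3.1, which uses a halving test instead of the step size of [15] and has no relaxation parameter $\lambda_k$. Non-vanishing weights are covered only for a fixed contraction. We have not tried to optimize the constant $20$ in (W).
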